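\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\chop}[2]{#1|_{#2}}
\newcommand{\apx}{\mathrel{\lhd}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Par}{\mathsf{P}}
\newcommand{\Tot}{\mathsf{T}}
\newcommand{\for}{\mathsf{for}\;}
\newcommand{\doo}{\;\mathsf{do}\;}
\newcommand{\assert}{\mathsf{assert}\;}
\newcommand{\run}{\mathsf{run}}
\newcommand{\ret}{\mathord{\downarrow}}
\newcommand{\EXP}{\textup{EXPTIME}}

\title{The Complexity of Purely Contextual Multi-level Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

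\begin{abstract}
Multi-level contextual type theory has meta$^n$-variables for every $n$. To
rewrite or analyze terms with such variables one must solve matching problems,
in which meta$^n$-variables are applied to arbitrary substitutions. We study
these problems in the simply typed part of the theory, for unknowns whose types
are \emph{pure}, that is, built from contexts without function types. The
signature may be any simply typed one, and in particular may declare binders.

We prove that matching for pure unknowns is decidable, and that for every
$n\geq 4$ it is $(n-1)$-EXPTIME-complete at level $n$. It follows that
$k$th-order matching in the safe $\lambda$-calculus, where both equations and
solutions are safe, is $(k-2)$-EXPTIME-complete for every $k\geq 5$. Without the
purity assumption, two levels suffice for undecidability.
\end{abstract}

\section{Introduction}

Rewriting and case analysis rest on the same question: can the unknowns in one
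expression be filled in so that it becomes equal to a given closed expression?
Suppose that $X$ is a meta$^2$-variable which may use a meta-variable $u$, and
that $u$ stands for a term with one free variable. Once $u$ has been instantiated
by $x.f[x,x]$, an occurrence of $X$ reads $X[x.f[x,x]]$. The equation
\[
  X[x.f[x,x]] \doteq f[f[c,c],f[c,c]]
\]
has the solution $X:=u.u[u[c]]$, among others. It lies outside the pattern
fragment \cite{Miller}, because the substitution attached to $X$ is no longer a
renaming.

Boespflug and Pientka \cite{BP} extended contextual type theory \cite{NPP} with
variables of every level and showed that type checking remains decidable. They
proposed rewrite rules and layers of tactics as the next steps, and their levels
have since been used for meta-programming \cite{Moebius}. This raises two
questions. Is general matching decidable at every level, and what does each
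additional level cost? For the ordinary simply typed $\lambda$-calculus, the first
question goes back to Huet \cite{Huet}. On the second, the published exact bounds
that we know of stop at third order (see Section~\ref{sec:related}).

The multi-level theory has two ways to let an object depend on parameters:
contexts and function types. We call a type \emph{pure} if it uses contexts only.
Working with simple types throughout, we prove the following.
\begin{itemize}
\item Matching for pure unknowns is decidable, over any signature and with any
  number of base types. For unknowns of level at most $n$, where $n\geq 3$, it is
  in $(n-1)$-EXPTIME (Theorem~\ref{thm:upper}).
\item For every $n\geq 4$ this bound is exact. Hardness holds with one base type
  and one constant (Theorem~\ref{thm:main}).
\item When levels are equal to type orders, the pure calculus is the safe
  $\lambda$-calculus \cite{BlumOng}. We obtain the exact complexity of safe
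  matching at every order from five on (Corollary~\ref{cor:safe}).
\item If the types of unknowns may contain function types, matching is undecidable
  with levels $0$ and $1$ alone (Theorem~\ref{thm:undec}). This is a short
  consequence of Loader's theorem on finitary PCF \cite{LoaderPCF}.
\end{itemize}

All of these results come from one rule of \cite{BP}: an argument of level $k$
cannot mention variables of lower level. For the algorithm, the rule bounds the
number of variables that a solution needs and keeps the relevant finite model
small. For the lower bound, the difficulty is that a short system of equations
must test an unknown on a tower of exponentially many inputs. We let another
unknown list these inputs. The scoping rule allows us to write equations which
force the list to be complete, using the same construction one level down.

\section{Language definition}

\subsection{Syntax}

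In \cite{BP} a variable of level $k$ is declared with a type $A[\Phi^k]$, where
$\Phi^k$ is a context of variables of level below $k$ and
$A=\Pi y_1\ldots\Pi y_r.\,a$. The variable is used with a substitution for $\Phi^k$
followed by $r$ arguments. In the absence of dependent types both kinds of argument
obey the same typing rule, so we list them together.
\[
\begin{array}{lrcl}
\mbox{Types}   & T & ::= & a[T_1,\ldots,T_m]^k \\
\mbox{Terms}   & M & ::= & h[N_1,\ldots,N_m] \\
\mbox{Objects} & N & ::= & x_1\ldots x_m.M \\
\mbox{Heads}   & h & ::= & x \mid c \mid N
\end{array}
\]
Here $a$ is a base type, $k\geq 0$ is the \emph{level} of the type, and
$T_1,\ldots,T_m$ are its \emph{parameters}, with $m\geq 0$. Variables and objects
have the level of their type. An expression is \emph{canonical} if no head in it
is an object. We work modulo renaming of bound variables, omit empty brackets, and
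let a variable in argument position stand for its $\eta$-expansion.

A type of level $k$ is \emph{pure} if all of its parameters are pure and have level
below $k$. These are the types that can be written in \cite{BP} without $\Pi$. A
pure type of level $0$ has no parameters. Writing $o$ for $o[\,]^0$, the variables
in the introduction have the pure types $u:o[o]^1$ and $X:o[o[o]^1]^2$. The
constant $\mathsf{lam}:(o\to o)\to o$ of higher-order abstract syntax has the
impure type $o[o[o]^0]^0$.

\subsection{Typing rules}

A signature $\Sigma$ assigns types to constants, and a context $\Gamma$ assigns
types to variables. Without dependencies the order of declarations is immaterial.
The \emph{chopped} context $\chop{\Gamma}{k}$ keeps the variables of level at
least $k$. Besides $\Gamma\vdash h:T$ for declarations $h{:}T$ in $\Gamma$ or
$\Sigma$, there are two rules.
\[
\frac{\Gamma\vdash h:a[T_1,\ldots,T_m]^k \qquad \Gamma\vdash N_i:T_i\ \ (1\le i\le m)}
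     {\Gamma\vdash h[N_1,\ldots,N_m]:a}
\qquad
\frac{\chop{\Gamma}{k},x_1{:}T_1,\ldots,x_m{:}T_m\vdash M:a}
     {\Gamma\vdash x_1\ldots x_m.M:a[T_1,\ldots,T_m]^k}
\]
A variable is \emph{visible} at a subterm if it belongs to the context in which
that subterm is typed. The free variables of an object of level $k$ all have level
at least $k$.

Reduction is generated by $(\vec x.M)[\vec N]\to M[\vec N/\vec x]$.

\begin{lemma}[Substitution]
If $\Gamma,x{:}T\vdash J$ and $\Gamma\vdash N:T$, then $\Gamma\vdash J[N/x]$.
Reduction preserves typing, and every well-typed expression has a unique normal
form, which is canonical.
\end{lemma}
\begin{proof}
The first claim is by induction on the derivation. The free variables of $N$ have
level at least that of $x$, so any chopping that keeps $x$ keeps them too.
Preservation of typing follows. Erasing levels gives $\eta$-long simply typed
$\lambda$-terms under $\beta$-reduction, whence existence and uniqueness of normal
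forms.
\end{proof}

On canonical expressions, substitution followed by normalization is the hereditary
substitution of \cite{BP}.

\subsection{Matching problems}

\begin{definition}[Matching]
A \emph{matching problem} consists of a finite signature $\Sigma$, finitely many
typed \emph{unknowns}, and finitely many equations $N\doteq N'$ between closed
canonical objects of the same type. Unknowns are typed like constants and occur
only on the left. A \emph{solution} $\theta$ maps each unknown to a closed canonical
object of its type over $\Sigma$, so that $N\theta$ has normal form $N'$ in each
equation. The problem is \emph{pure of level $n$} if every unknown has a pure type
of level at most $n$.
\end{definition}

Neither the purity nor the level of the constants and equations is restricted.
We write $\exp_0(s)=s$ and $\exp_{k+1}(s)=2^{\exp_k(s)}$. The class $k$-EXPTIME
consists of the problems decidable in time $\exp_k(s^{O(1)})$ on inputs of size $s$.
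Hardness refers to polynomial-time many-one reductions.

\section{Deciding matching}

Fix $n\geq3$ and a pure problem of level $n$. We may assume that it has a single
equation $M\doteq R$ between terms of base type. To arrange this, apply a fresh
constant to all left-hand sides and to all right-hand sides. If its result type is
a fresh base type, the constant cannot occur in a solution.

Let $s$ be the size of the problem, including its types. Every variable bound in
$M$, $R$ or a solution has one of at most $s$ types, each with at most $s$
parameters. In this section, ``at most $\exp_k$'' means at most $\exp_k(s^{O(1)})$.

\subsection{Rigid and flexible variables}

We divide heads into \emph{rigid} and \emph{flexible} ones. Constants are rigid.
Unknowns are flexible, and so are the objects $\theta(X)$. An argument has the same
status as the head it is passed to, and a variable has the same status as the
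object that binds it. For example, $x$ is rigid in $\mathsf{lam}[x.M]$ and flexible
in $X[x.M]$.

All flexible variables and objects have pure types. In $M\theta$ every object in
head position is flexible. Reduction therefore substitutes only flexible objects
for flexible variables, and it preserves the classification. Rigid variables are
never instantiated.

\subsection{Narrow solutions}

Call an object \emph{narrow} if each of its subterms has at most $3s^2$ free
variables.

\begin{lemma}[Narrow solutions]\label{lem:narrow}
If the problem has a solution, it has one that consists of narrow objects.
\end{lemma}
\begin{proof}
Consider a subterm of $\theta(X)$. An object that binds a flexible variable of level
$j$ has a pure type, hence level above $j$, and so it chops off all earlier
variables of level $j$. The visible flexible variables of any one level thus come
from a single binder. There are at most $s^2$ of them altogether.

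Call a rigid variable \emph{deep} if its binder lies below more than $s$ rigid
heads in $\theta(X)$. At most $s^2$ visible rigid variables are not deep. Replace
each occurrence of a deep variable by the outermost deep variable of the same type
that is visible there. This preserves typing. Variables of the same type are chopped
off together, so afterwards each subterm has at most one free deep variable of each
type. The resulting substitution $\theta'$ is narrow.

The terms $M\theta$ and $M\theta'$ differ only in the choice of rigid variables at
occurrences that lie below more than $s$ rigid heads. In a reduction step, every
copy of an occurrence remains below all the rigid heads that were above it. The two
terms therefore reduce in lockstep, and their normal forms differ only in the same
way. But $R$ has no occurrence that deep, so both normal forms are $R$.
\end{proof}

\subsection{A finite model}

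Choose distinct names for the bound variables of $R$. Let $\Pos$ be the set of
occurrences of terms in $R$, and let $R_p$ be the term at $p$. A term will denote
the set of positions at which it matches $R$.

Let $\mathcal C_l$ be the set of maps $(2^{\Pos})^l\to2^{\Pos}$ that preserve
componentwise binary intersections. For such a map $g$ and a position $p$, the set
$\{\vec S\mid p\in g(\vec S)\}$ is either empty or consists of all tuples above a
least one. For $l\leq s$, the map $g$ thus has a description of polynomial size.

For a pure type $T$ of level $0$ put $\mathcal D(T)=2^{\Pos}$. If $T$ has positive
level, with parameters $T_1,\ldots,T_r$ of positive level and $l$ parameters of
level $0$, put
\[
  \mathcal D(T)\;=\;\mathcal D(T_1)\times\cdots\times\mathcal D(T_r)\to\mathcal C_l .
\]
By induction on the level $k\geq1$ of $T$, an element of $\mathcal D(T)$ has a table
of size at most $\exp_{k-1}$, and $\mathcal D(T)$ has at most $\exp_k$ elements.

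An environment $\eta$ maps each flexible variable $x{:}T$ into $\mathcal D(T)$, and
each rigid variable to a bound variable of $R$ of the same type. It maps constants
to themselves. Flexible variables, flexible objects and applications of flexible
heads are interpreted by lookup, abstraction and application. For a rigid head $h$
we let $p\in\sem{h[\vec y_1.M_1,\ldots,\vec y_m.M_m]}\eta$ if and only if
\[
  R_p=\eta(h)[\vec z_1.R_{p_1},\ldots,\vec z_m.R_{p_m}]
  \quad\mbox{and}\quad
  p_i\in\sem{M_i}\eta[\vec y_i\mapsto\vec z_i]\ \mbox{ for all } i,
\]
where $p_1,\ldots,p_m$ are the positions immediately below $p$ and $\vec z_i$ are
the names bound there.

\begin{lemma}[Interpretation]\label{lem:interp}
The interpretation is well defined. As a function of the flexible variables of
level $0$, the value of a term preserves binary intersections. Values are invariant
under reduction.
\end{lemma}
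\begin{proof}
We prove the first two claims together by induction. The second claim for the body
of a flexible object shows that the object denotes an element of $\mathcal D(T)$.
A flexible variable of level $0$ denotes a projection. A flexible head of positive
level, and its arguments of positive level, do not depend on variables of level $0$.
They therefore determine a fixed element of $\mathcal C_l$, which is composed with
the values of the remaining arguments. For a rigid head, membership of $p$ is either
impossible or a conjunction of memberships for subterms. In each case binary
intersections are preserved.

A second induction gives $\sem{U[N/x]}\eta=\sem U\eta[x\mapsto\sem N\eta]$ for
flexible $x$, and invariance follows.
\end{proof}

\begin{lemma}[Adequacy]\label{lem:adequacy}
A substitution $\theta$ is a solution if and only if the root of $R$ belongs to
$\sem{M\theta}$.
\end{lemma}
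\begin{proof}
By Lemma~\ref{lem:interp} we may replace $M\theta$ by its normal form, in which all
heads are rigid. Let $U$ be any canonical term with only rigid heads whose free
variables are among those bound above $p$ in $R$. We claim that, in the identity
environment, $p\in\sem U$ if and only if $U=R_p$. Both conditions require the heads
to agree. If they do, rename the variables bound by the arguments of $U$ to
$\vec z_1,\ldots,\vec z_m$. These names are not bound above $p$, so nothing is
captured, and the claim follows by induction on $U$.
\end{proof}

\subsection{The algorithm}

We cannot afford to list the possible values of an unknown, since there may be
$\exp_n$ of them. The scoping rule shows that only a small part of each value is
used.

\begin{theorem}[Upper bound]\label{thm:upper}
Matching for pure unknowns is decidable. For each $n\geq3$, pure matching of level
$n$ is in $(n-1)$-\EXP.
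\end{theorem}
\begin{proof}
Call the parameters of level $n-1$ of an unknown $X$ its \emph{top} parameters.
Every other flexible variable, whether bound in $M$ or in $\theta(X)$, has level at
most $n-2$. Hence the top arguments of an occurrence of $X$ in $M$ have only rigid
free variables. For fixed $\theta$, they take at most $s^{s+1}$ tuples of values,
over all occurrences of $X$ and all environments.

The algorithm tries every way of choosing, for each $X$, a set $S_X$ of at most
$s^{s+1}$ tuples of values for its top parameters. Since $n\geq3$, there are at
most $\exp_{n-1}$ choices. For each choice it performs two steps.

\emph{Step 1: compute the restrictions to $S_X$ of the values of narrow closed
canonical objects of the type of $X$.} Consider contexts $\Gamma$ of at most $3s^2$
variables, each of which is rigid, or flexible of level at most $n-2$, or a top
parameter of $X$. Up to renaming there are at most $\exp_1$ such contexts. An
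environment for $\Gamma$ is \emph{admissible} if it agrees with some member of $S_X$
on the top parameters in $\Gamma$. There are at most $\exp_{n-2}$ admissible
environments. The \emph{table} of a term lists its value in each of them. So there
are at most $\exp_{n-1}$ triples consisting of a context, a base type and a table.

The arguments inside $\theta(X)$ bind no flexible variable of level $n-1$. Passing
from an admissible environment to the body of an argument therefore gives an
admissible environment again. It follows that the table of
$h[\vec y_1.M_1,\ldots,\vec y_m.M_m]$ can be computed from $h$ and the tables of the
$M_i$, each taken in a subset of at most $3s^2$ of its visible variables. Close the
empty set of triples under these operations. By induction on terms and on the
closure, we obtain exactly the triples of narrow canonical terms. There are at most
$\exp_{n-1}$ rounds, and each round examines at most $\exp_{n-1}$ tuples of triples.
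The required restrictions are read off from the triples whose contexts consist of
parameters of $X$ and whose base type is that of $X$.

\emph{Step 2: evaluate $M$.} Try every choice of one such restriction for each
unknown. Tabulate the subterms of $M$ in all environments, and discard the choice
if some $X$ is needed at a tuple outside $S_X$. Accept if the value of $M$ contains
the root of $R$. This also takes time at most $\exp_{n-1}$.

If the algorithm accepts, let $\theta$ consist of objects realizing the chosen
restrictions. The computed value is $\sem{M\theta}$, so $\theta$ is a solution by
Lemma~\ref{lem:adequacy}. Conversely, if there is a solution, there is a narrow one
by Lemma~\ref{lem:narrow}. The algorithm accepts when each $S_X$ is the set of
tuples that arise for this solution. The procedure is uniform in $n$, which gives
decidability without a bound on the level.
\end{proof}

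\section{Hardness}

From now on there is one base type $o$ and one constant $\bot:o$. Every type other
than $o=o[\,]^0$ will have positive level and at least one parameter of type $o$. We
list these parameters last, number them from $0$, and call them \emph{exits}. The
variables of level $0$ visible in a term are the exits of the nearest enclosing
object of positive level. One can think of such an object as a procedure which
either leaves through one of its exits or fails with $\bot$.

\subsection{Partial and total values}\label{sec:values}

For $T=o[T_1,\ldots,T_r,o,\ldots,o]^k$ with $l$ exits, the sets of \emph{partial}
and \emph{total} values are the full function spaces
\begin{align*}
 \Par(T)&=\Par(T_1)\times\cdots\times\Par(T_r)\to\{\bot,0,\ldots,l-1\},\\
 \Tot(T)&=\Tot(T_1)\times\cdots\times\Tot(T_r)\to\{0,\ldots,l-1\}.
\end{align*}
We now use $\sem{\cdot}$ for the partial interpretation. Given partial values for
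the variables of positive level, a term denotes a visible exit or $\bot$:
\begin{align*}
 \sem t\eta&=t, \qquad\qquad \sem\bot\eta=\bot,\\
 \sem{h[\vec N,M_0,\ldots,M_{l-1}]}\eta&=
   \begin{cases}\sem{M_e}\eta&\mbox{if }\sem h\eta\,(\sem{\vec N}\eta)=e\neq\bot,\\
                \bot&\mbox{otherwise,}\end{cases}\\
 \sem{\vec x\,t_0\ldots t_{l-1}.M}\eta\,(\vec u)&=
   \begin{cases}e&\mbox{if }\sem M\eta[\vec x\mapsto\vec u]=t_e,\\
                \bot&\mbox{otherwise.}\end{cases}
\end{align*}
This interpretation is invariant under reduction. For variables of positive level
we have the usual substitution lemma. An exit $t$ cannot occur free in an object of
positive level, so $\sem{M[M'/t]}$ is $\sem{M'}$ if $\sem M=t$ and is $\sem M$
otherwise.

The \emph{total value} of a canonical object is defined by the same clauses over
total values, except that $\bot$ is read as the first visible exit. We say that a
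partial value $u$ \emph{approximates} a total value $i$, and write $u\apx i$, if
$u(\vec v)\in\{\bot,i(\vec k)\}$ whenever $\vec v\apx\vec k$. We write $\Omega$ for
any object $\vec x.\bot$ and for its partial value. It approximates \emph{every}
total value of its type.

\begin{lemma}[Approximation]\label{lem:apx}
If $\eta\apx\eta'$ pointwise, then the partial value of a canonical object of
positive level under $\eta$ approximates its total value under $\eta'$.
\end{lemma}
\begin{proof}
By induction, together with the claim that a term denotes either $\bot$ or the same
exit as in the total interpretation. In an application the partial head, applied to
approximations of the total arguments, either fails or selects the same exit as the
total head. The other cases are immediate.
\end{proof}

\subsection{Data, checks and loops}

Fix $m\geq1$. Let $B=o[o,o]^1$ be the type of Booleans. Let $D_1$ be a list of $m$
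copies of $B$, so that a variable of type $D_1$ means $m$ Boolean variables, and let
\[
  D_{j+1}=o[D_j,o,o]^{j+1}.
\]
The total values of $D_j$ form the set $I_j$, where $I_1=\{0,1\}^m$ and
$I_{j+1}=\{0,1\}^{I_j}$. Through binary notation we identify $I_j$ with
$\{0,\ldots,L_j-1\}$, where $L_j=\exp_j(m)$.

Each $i\in I_j$ has a \emph{code}, a closed object $\code i$ with total value $i$
such that $\sem{\code i}(\sem{\code k})=i(k)$ when $j\geq2$. For $j=1$ it is a list
of Boolean constants. For $j\geq2$ it is a decision tree which reads all bits of its
argument, using lower codes to address them if $j>2$, and then takes the appropriate
exit. For the constant functions $0$ and $L_j-1$ we instead take
$x\,t_0t_1.t_0$ and $x\,t_0t_1.t_1$. Most codes are very large, but for $j\geq 2$
only these two will occur in equations.

A \emph{check} is a term whose only visible exit is $t$. It \emph{succeeds} if it
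denotes $t$. To \emph{require} a check $C$ with no other free variables is to add
the equation $t.C\doteq t.t$. The only closed canonical objects of type $o[o]^1$ are
$t.t$ and $t.\bot$, so $\theta$ solves this equation exactly when $C\theta$ succeeds.
We use the following checks.
\begin{itemize}
\item $C;C'$ is $C[C'/t]$. It succeeds if and only if both $C$ and $C'$ do.
\item For a head with two exits, $h[\vec N]\ret0$ is $h[\vec N,t,\bot]$ and
  $h[\vec N]\ret1$ is $h[\vec N,\bot,t]$.
\item An \emph{atom} is a Boolean variable or an application $x[y]$ with
  $x:D_{j+1}$ and $y:D_j$. For a condition $\varphi$ on finitely many atoms,
  $\assert\varphi$ is the decision tree which reads these atoms and ends in $t$ or
  $\bot$ according to whether $\varphi$ holds.
\end{itemize}
If $\assert\varphi$ succeeds on approximations of some total values, then $\varphi$
holds of those total values. If $\varphi$ holds of some total values, then
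$\assert\varphi$ succeeds on their codes.

Our main task is to obtain checks that range over all of $I_j$.

\begin{definition}[Loop]
A \emph{loop of level $j$} consists of a set $E_j$ of equations, a solution
$\theta_j$ of $E_j$, and a way to form a check $\for x,x'{:}D_j\doo C$. Here $C$ is
any check whose free variables, other than $x,x'$ and $t$, have level above $j$. The
following must hold for all partial values of these variables and every
instantiation $\theta$ of the unknowns.
\begin{description}
\item[Soundness.] If $\theta$ solves $E_j$ and the loop succeeds, then for every
  $i<L_j-1$ there are $u\apx i$ and $u'\apx i+1$ such that $C$ succeeds with $x=u$
  and $x'=u'$.
\item[Completeness.] If $\theta$ extends $\theta_j$ and $C$ succeeds on
  $\code i,\code{i+1}$ for every $i<L_j-1$, then the loop succeeds.
\end{description}
\end{definition}

We abbreviate $\for x,x'{:}D_j\doo(C;C[x'/x])$ by $\for x{:}D_j\doo C$. This check
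has the corresponding two properties for single values $i\in I_j$.

\begin{lemma}[First loop]\label{lem:first}
There is a loop of level $1$ whose unknowns are pure of level $3$.
\end{lemma}
\begin{proof}
Take unknowns $H:o[o[D_1,o]^2,D_1,o]^3$ and $J:o[o[D_1,D_1,o]^2,D_1,o]^3$, with the
equations
\begin{align*}
 p\,x\,t.H[p,x,t]&\doteq p\,x\,t.\,p[x_2,\ldots,x_m,0,\;p[x_2,\ldots,x_m,1,t]],\\
 p\,x\,t.J[p,x,t]&\doteq p\,x\,t.\,
   \mbox{if $x=L_1-1$ then $t$ else $p[x,x+1,t]$}.
\end{align*}
The test and the bits of $x+1$ are decision trees of size polynomial in $m$. The
only solution maps $H$ and $J$ to the right-hand sides. Put
$P_0=x\,t.J[x\,x'\,t.C,\,x,t]$ and $P_{k+1}=x\,t.H[P_k,x,t]$. Then $P_k$ succeeds
on $x$ if and only if $P_0$ succeeds on $(x_{k+1},\ldots,x_m,\vec b)$ for all
$\vec b\in\{0,1\}^k$. Define the loop as $H[P_{m-1},\code0,t]$. It succeeds if and
only if $C$ succeeds on all pairs $\code i,\code{i+1}$.
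\end{proof}

\subsection{Unknowns that describe trees}\label{sec:trees}

Let $j\geq2$, and suppose that we have loops of levels $1,\ldots,j-1$, with
$E_1\subseteq\cdots\subseteq E_{j-1}$ and $\theta_1\subseteq\cdots\subseteq
\theta_{j-1}$. We now force an unknown to behave like a finite labelled tree through
which messages are passed from the root to the leaves.

Choose an arity $r\in\{1,2\}$ and three lists of variables:
\begin{itemize}
\item \emph{labels} $\vec a:\vec A$, consisting of $a,a':D_j$ and any number of Booleans;
\item \emph{messages} $\vec y:\vec Y$, consisting of $y_1{:}D_1,\ldots,y_{j-1}{:}D_{j-1}$,
  a Boolean $z$, and any number of further Booleans;
\item \emph{globals} $\vec g:\vec G$, a possibly empty list of variables of type $D_j$.
\end{itemize}
For $e\in\{0,r\}$ define the pure types
\[
 V=o[\vec Y,o,o]^j,\qquad
 F_e=o[\vec A,\underbrace{V,\ldots,V}_{e},\vec Y,o,o]^{j+1},
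\]
and take a fresh unknown $Z:o[F_0,F_r,\vec G,\vec Y,o,o]^{j+2}$.

A \emph{traversal} specifies checks $C_0$ and $C_r$, for leaves and inner nodes, and
lists of objects $\vec m_1,\ldots,\vec m_r$ of types $\vec Y$, to be sent to the
children. They may mention $\vec a$ and $\vec y$, and the checks may also mention
variables of level above $j$. For $\sigma\in\{0,1\}$ put
\begin{align*}
 O_e^\sigma&=\vec a\,v_1\ldots v_e\,\vec y\,t_0t_1.\,
   (C_e;\,v_1[\vec m_1]\ret\sigma;\,\ldots;\,v_e[\vec m_e]\ret\sigma)[t_\sigma/t],\\
 \run_\sigma(\vec g;\vec m_0)&=Z[O_0^\sigma,O_r^\sigma,\vec g,\vec m_0]\ret\sigma .
\end{align*}
We call $\vec m_0$ the root messages. A \emph{run} means $\run_0$. Globals and
messages that we do not specify are $\Omega$.

The \emph{tree equations} for $Z$ require the following checks.
\begin{description}
\item[(S)] Both $\run_0$ and $\run_1$, for the traversal with $C_0=C_r=t$.
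\item[(M1)] For each Boolean message $b$, including the components of $y_1$, and
  each $\varepsilon\in\{0,1\}$: the run with root message $b:=\varepsilon$, checks
  $\assert b=\varepsilon$, and $\vec m_d=\vec y$ for all children $d$.
\item[(M2)] For each $2\leq l<j$: the check
  $\for x{:}D_l\doo\for w{:}D_{l-1}\doo C$, where $C$ is the run with root messages
  $y_l:=x$, $y_{l-1}:=w$, $z:=x[w]$, checks $\assert y_l[y_{l-1}]=z$, and
  $\vec m_d=\vec y$ for all children $d$.
\end{description}
The nesting in (M2) is legal because $x$ has level above $l-1$.

An instance of $Z$ has the form $f_0f_r\,\vec g\,\vec y\,t_0t_1.M$. We call a term in
the context of these variables a \emph{tree} if it has the form
\begin{equation}\label{eq:tree}
 f_e[\vec N,\ \vec y\,t_0t_1.M_1,\ \ldots,\ \vec y\,t_0t_1.M_e,\ \vec W,\ K_0,K_1]
\end{equation}
where $M_1,\ldots,M_e$ are trees. Chopping at level $j$ removes exactly
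$\vec y,t_0,t_1$, so each $M_d$ is typed in the same context as $M$. The \emph{nodes}
of the tree are the term itself and the nodes of the $M_d$.

A tree is \emph{plain} if $\vec W=\vec y$, $K_0=t_0$ and $K_1=t_1$ at each node. On a
plain tree, a run delivers the specified messages unchanged, and it succeeds exactly
when the checks at all nodes do. Consequently every plain tree, together with
$\theta_{j-1}$, solves the tree equations. An arbitrary solution need not be plain:
it may use $f_0$ and $f_r$ inside $\vec N$, $\vec W$, $K_0$ and $K_1$. The next three
lemmas show that this does no harm. In them $\theta$ is any solution of $E_{j-1}$
and the tree equations.

\begin{lemma}[Shape]\label{lem:shape}
The body of $\theta(Z)$ is a tree.
\end{lemma}
\begin{proof}
Let $\eta_\sigma$ map $f_e$ to the value of the object $O_e^\sigma$ of (S), and all
globals and messages to $\Omega$. By (S), the body $M$ satisfies
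$\sem M\eta_\sigma=t_\sigma$ for both values of $\sigma$. We show by induction that
any term with this property is a tree. Its head is not $\bot$, a global or a message,
since these fail. It is not an exit, since the result depends on $\sigma$. So the
term has the form~(\ref{eq:tree}). The call of $f_e$ does not fail, so each child
takes exit $\sigma$ on the messages $\Omega$. That is,
$\sem{M_d}\eta_\sigma=t_\sigma$ for both values of $\sigma$.
\end{proof}

Interpret $f_0$ and $f_r$ by the total functions that are constantly $0$. For a node
$\nu$, and total values $\vec\gamma$ of the globals and $\vec\mu$ of the messages,
let $\alpha_\nu(\vec\gamma,\vec\mu)$ and $\omega_\nu(\vec\gamma,\vec\mu)$ be the
total values of the objects $\vec N$ and $\vec W$ at $\nu$. The functions
$\alpha_\nu$ and $\omega_\nu$ depend only on $\theta(Z)$. This is what allows us to
combine information from different runs.

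Given a run, we define partial values at each node, from the root down. The root is
\emph{sent} the values of $\vec m_0$. If $\nu$ is sent $\vec u$, evaluate its objects
$\vec N$ and $\vec W$ with $f_e:=O_e^0$, $\vec y:=\vec u$ and the globals of the run.
Call the results $\vec a_\nu$ and $\vec y_\nu$. The $d$th child of $\nu$ is sent the
value of $\vec m_d$ at $\vec a_\nu,\vec y_\nu$.

\begin{lemma}[Runs]\label{lem:runs}
In a successful run the following hold at every node $\nu$.
\begin{enumerate}
\item The check at $\nu$ succeeds on $\vec a_\nu,\vec y_\nu$.
\item If the globals approximate $\vec\gamma$ and the messages sent to $\nu$
  approximate $\vec\mu$, then $\vec a_\nu\apx\alpha_\nu(\vec\gamma,\vec\mu)$ and
  $\vec y_\nu\apx\omega_\nu(\vec\gamma,\vec\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The root does not fail on the messages sent to it. If a node does not fail, then
neither does the call of $O_e^0$ at its head. Hence its check succeeds and its
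children do not fail on the messages sent to them. This proves (1). The object
$O_e^0$ either fails or takes exit $0$, so it approximates the constant $0$. Thus
(2) follows from Lemma~\ref{lem:apx}.
\end{proof}

\begin{lemma}[Messages]\label{lem:messages}
$\omega_\nu(\vec\gamma,\vec\mu)=\vec\mu$ for all $\nu$, $\vec\gamma$ and $\vec\mu$.
\end{lemma}
\begin{proof}
Fix $\vec\gamma$, which the globals $\Omega$ approximate. We use induction on the
depth of $\nu$. The runs in (M1) and (M2) forward their messages. Suppose that such a
run succeeds and that its root messages approximate $\vec\mu$. By
Lemma~\ref{lem:runs} and the induction hypothesis, the messages sent to $\nu$
approximate $\vec\mu$ as well. The asserted condition therefore holds of
$\omega_\nu(\vec\gamma,\vec\mu)$.

Given $\vec\mu$ and a Boolean message $b$, apply this to (M1) with
$\varepsilon=\mu_b$. It shows that the $b$-component of
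$\omega_\nu(\vec\gamma,\vec\mu)$ is $\mu_b$. This settles $y_1$, $z$ and the other
Booleans.

Now let $2\leq l<j$ and assume that the component $y_{l-1}$ is settled. Write
$\omega^l(\vec\mu)$ for the component $y_l$ of $\omega_\nu(\vec\gamma,\vec\mu)$. If
$\mu_z=\mu_l(\mu_{l-1})$, soundness of the loops in (M2) provides a successful run
whose root messages approximate $\vec\mu$. Hence
\[
  \omega^l(\vec\mu)(\mu_{l-1})=\mu_l(\mu_{l-1}).
\]
The object that defines $\omega^l$ has level $l$, so it cannot mention $y_{l-1}$ or
$z$. We may therefore choose $\mu_{l-1}$ freely, and $\mu_z$ accordingly, without
changing $\omega^l(\vec\mu)$. It follows that $\omega^l(\vec\mu)=\mu_l$ for every
$\vec\mu$.
\end{proof}

\subsection{Loops at every level}

\begin{lemma}[Loops]\label{lem:loops}
For every $j\geq1$ there is a loop of level $j$ whose unknowns are pure of level at
most $j+2$, with $E_{j-1}\subseteq E_j$ and $\theta_{j-1}\subseteq\theta_j$ when
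$j\geq 2$. For fixed $j$, the equations $E_j$ and the check $\for x,x'{:}D_j\doo C$
can be constructed in time polynomial in $m$ and the size of $C$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:first} covers $j=1$. For $j\geq2$, take an unknown $Z_j$ as in
Section~\ref{sec:trees} with $r=1$, no globals and no further Booleans. Let $E_j$
consist of $E_{j-1}$, the tree equations for $Z_j$, and two more requirements.
\begin{description}
\item[(L1)] The check $\for w{:}D_{j-1}\doo C$, where $C$ is the run with root
  messages $y_{j-1}:=w$ and $z:=0$. Every node asserts $a[y_{j-1}]=z$, and the leaf
  also asserts $a'[y_{j-1}]=1$. An inner node forwards $y_{j-1}$ and sends
  $z:=a'[y_{j-1}]$.
\item[(L2)] The run in which every node performs the check
\begin{align*}
 &\assert a[\code0]\neq a'[\code0];\\
 &\for w,w'{:}D_{j-1}\doo\assert\bigl(a[w']\neq a'[w']\iff
     (a[w]=1\wedge a'[w]=0)\bigr).
\end{align*}
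\end{description}
We define $\for x,x'{:}D_j\doo C$ to be the run in which every node performs
$C[a/x,a'/x']$. This is well typed, because the objects $O_e^0$ have level $j+1$ and
the remaining free variables of $C$ have level above $j$.

\emph{Soundness.} Let $\theta$ solve $E_j$. By Lemma~\ref{lem:shape}, $\theta(Z_j)$
describes a finite chain of nodes. The objects for $a$ and $a'$ have level $j$ and
cannot mention the messages. So $\alpha_\nu$ is a constant pair
$(i_\nu,i'_\nu)\in I_j^2$.

For each $k\in I_{j-1}$, (L1) provides a successful run whose root message $y_{j-1}$
approximates $k$. By Lemmas~\ref{lem:runs} and~\ref{lem:messages} and induction along
the chain, the check at each node sees an approximation of $k$ as $y_{j-1}$. As $z$
it sees an approximation of $0$ at the root, and of $i'_\nu(k)$ at the child of $\nu$.
The assertions then give
\[
 i_{\mathrm{root}}=0,\qquad i_{\mathrm{child}(\nu)}=i'_\nu,\qquad
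 i'_{\mathrm{leaf}}=L_j-1 .
\]
By (L2), the lowest bits of $i_\nu$ and $i'_\nu$ differ, and each other bit differs
exactly when the preceding bit changes from $1$ to $0$. Hence
$i'_\nu\equiv i_\nu+1\pmod{L_j}$. Every pair $(i,i+1)$ with $i<L_j-1$ therefore
occurs as some $(i_\nu,i'_\nu)$. If the loop succeeds, Lemma~\ref{lem:runs} shows that
$C$ succeeds on approximations of this pair.

\emph{Completeness.} Let $\theta_j(Z_j)$ be the plain chain with labels
$\code i,\code{i+1}$ for $i=0,\ldots,L_j-2$. It solves the tree equations, and it
satisfies (L1) and (L2) by completeness of the loop of level $j-1$. On this chain
the new loop performs $C$ on precisely the pairs $\code i,\code{i+1}$.

\emph{Size.} Each required check, and the loop itself, is assembled from a bounded
number of pieces of polynomial size by inserting one piece into another. Each
insertion at most multiplies the sizes, and the result is already canonical.
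\end{proof}

\subsection{Tilings}

We reduce from a version of the corridor tiling game \cite{Chlebus}. Fix $j$. An
instance consists of $m$ in unary, an explicitly listed alphabet
$K=\{0,1\}^\lambda$, and relations
$R_{\mathrm{end}},R_{\mathrm{root}},R_{\mathrm{leaf}}\subseteq K^2$ and
$R_1,R_2\subseteq K^4$. A \emph{tiling} is a finite tree in which each node $\nu$ has
zero or two children and carries a word $u_\nu:I_j\to K$. Writing
$\bar u_\nu(i)=(u_\nu(i),u_\nu(i+1))$, we demand for all $i<L_j-1$ that
\begin{itemize}
\item $(u_\nu(0),u_\nu(L_j-1))\in R_{\mathrm{end}}$ and
  $\bar u_\nu(i)\in R_{\mathrm{root}}$ if $\nu$ is the root;
\item $(\bar u_\nu(i),\bar u_{\nu'}(i))\in R_d$ if $\nu'$ is the $d$th child of $\nu$;
\item $\bar u_\nu(i)\in R_{\mathrm{leaf}}$ if $\nu$ is a leaf.
\end{itemize}

\begin{lemma}[Tilings]\label{lem:tiling}
For fixed $j\geq1$, the existence of a tiling is $(j+1)$-\EXP-hard.
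\end{lemma}
\begin{proof}
Every language in $(j+1)$-EXPTIME is accepted by an alternating Turing machine in
space $\exp_j(s^{O(1)})$ \cite{CKS}. Build the input into the states. Choose $m$
polynomial in the input length so that the machine, started on cell $0$ of a blank
tape, stays within $L_j$ cells. We may assume that each transition moves the head
and that each non-accepting configuration has two transitions, possibly equal.
Rejecting configurations loop forever.

A letter records a tape symbol, an optional state, whether the cell is first or last,
and a \emph{plan}. The plan is either ``accept'' or a pair $(\delta_1,\delta_2)$ of
transitions. The relations demand that adjacent letters have the same plan, and that
a letter with a state has a legal plan. This means ``accept'' for an accepting
state, both applicable transitions for a universal state, and two copies of one
applicable transition for an existential state.

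The relations $R_{\mathrm{end}}$ and $R_{\mathrm{root}}$ describe the initial
configuration, and $R_{\mathrm{leaf}}$ demands the plan ``accept''. The relation $R_d$
demands that the parent's plan is a pair, that the end marks are copied, and that
the child results from $\delta_d$. Two adjacent columns suffice for this, since the
direction of $\delta_d$ is recorded in every cell. For a move to the right, the new
symbol and state in cell $i+1$ depend on the old cells $i$ and $i+1$, and those in
the first cell depend on that cell alone. A move to the left is symmetric. Tilings
thus correspond to finite accepting computation trees.
\end{proof}

An unknown will describe a tiling two columns at a time. It receives the positions
of these columns as globals.

\begin{theorem}[Complexity of pure matching]\label{thm:main}
For every $n\geq4$, pure matching of level $n$ is $(n-1)$-\EXP-complete. It is hard
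even with one base type, one constant, and only pure types in the problem.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{thm:upper}. For hardness put $j=n-2\geq2$ and take a tiling
instance. Let $X$ be an unknown as in Section~\ref{sec:trees}, with $r=2$ and two
globals $g,g':D_j$. Its further Boolean labels encode two letters $k,k'$. Its further
Boolean messages encode a number $d\in\{0,1,2\}$ and two letters $p,p'$. The matching
problem consists of $E_j$, the tree equations for $X$, and the following
requirements, in which runs are runs of $X$.
\begin{description}
\item[(T1)] The loop over $x{:}D_j$ of the run with globals $(x,\Omega)$ in which
  every node asserts $k=k$. Likewise for globals $(\Omega,x)$ and the assertion
  $k'=k'$. These assertions just read all bits of one letter.
\item[(T2)] The loop over $x{:}D_j$ of the run with globals $(x,x)$ in which every
  node asserts $k=k'$.
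\item[(T3)] The loop over $x,x'{:}D_j$ of the following run with globals $(x,x')$.
  The root is sent $d:=0$ and two fixed letters. An inner node sends each child the
  number of that child as $d$, together with $p:=k$ and $p':=k'$. Every node asserts
  that $(k,k')\in R_{\mathrm{root}}$ if $d=0$, and that $(p,p',k,k')\in R_d$ if
  $d\in\{1,2\}$. Leaves also assert $(k,k')\in R_{\mathrm{leaf}}$.
\item[(T4)] The run with globals $(\code0,\code{L_j-1})$ and messages as in (T3), in
  which every node asserts that $(k,k')\in R_{\mathrm{end}}$ if $d=0$.
\end{description}
Each assertion reads at most $4\lambda+2$ atoms, so its decision tree has size
polynomial in $|K|$. By Lemma~\ref{lem:loops} the problem can be constructed in
polynomial time. Its unknowns are pure of level at most $j+2=n$.

Suppose that $\theta$ is a solution, and consider the tree described by $\theta(X)$.
For each $i\in I_j$, (T1) provides a successful run with globals $(v,\Omega)$, where
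$v\apx i$, in which all messages sent are $\Omega$. At each node $\nu$ the letter $k$
is read without failure. By Lemma~\ref{lem:runs} it equals the $k$-component of
$\alpha_\nu((i,i'),\vec\mu)$ for \emph{every} $i'$ and $\vec\mu$. This component
therefore depends on $i$ alone, and we call it $u_\nu(i)$. In the same way the
$k'$-component is a function $u'_\nu$ of $i'$ alone. By (T2), $u'_\nu=u_\nu$.

For each $i<L_j-1$, (T3) provides a successful run whose globals approximate
$(i,i+1)$. The labels $(k,k')$ at $\nu$ then approximate $\bar u_\nu(i)$. By
Lemmas~\ref{lem:runs} and~\ref{lem:messages}, the check at the root sees an
approximation of $d=0$. The check at a child of $\nu$ sees approximations of the
number of that child and of $\bar u_\nu(i)$. The assertions thus establish the
conditions $R_{\mathrm{root}}$, $R_1$, $R_2$ and $R_{\mathrm{leaf}}$ at $i$.
Similarly, (T4) establishes $R_{\mathrm{end}}$. So the words $u_\nu$ form a tiling.

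Conversely, let a tiling be given. Extend $\theta_j$ by mapping $X$ to a plain tree
of the same shape, with $\Omega$ for the unused labels $a,a'$. Each bit of the letter
$u_\nu(i)$, as a function of $i$, is an element of $I_{j+1}$ and has a code
$x\,t_0t_1.U$. Use $t_0t_1.U[g/x]$ and $t_0t_1.U[g'/x]$ for the corresponding bits of
$k$ and $k'$ at $\nu$. If $g$ is $\code i$, then $k$ evaluates to $u_\nu(i)$ whatever
$g'$ is, and symmetrically for $k'$. The tree equations hold because the tree is
plain. Requirements (T1)--(T4) hold by the tiling conditions and completeness of the
loops. Lemma~\ref{lem:tiling} concludes the proof, since $j+1=n-1$.
\end{proof}

Every argument and equation in this reduction has level below $n$. The unknowns may
therefore be declared as ordinary variables of level $n$, as in \cite{BP}, and they
are never chopped off.

\section{Safe terms and function types}

Let $\mathrm{ord}(T)$ be $0$ if $T$ has no parameters, and otherwise one more than the
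largest order of a parameter. Call $T$ \emph{tight} if its level is
$\mathrm{ord}(T)$ and its parameters are tight. Tight types are pure, and every simple
type has exactly one tight annotation. For tight types, our typing rules say that no
argument has a free variable of smaller order than its own. This is the safety
condition of \cite{BlumOng} on $\eta$-long normal forms.

By \emph{safe matching} we mean matching in which all types are tight. Thus both the
equations and the solutions are safe $\eta$-long normal forms, with unknowns treated
as constants. The literature on matching gives base types order $1$, so a problem is
of \emph{$k$th order} if its unknowns have level at most $k-1$.

\begin{corollary}[Safe matching]\label{cor:safe}
Safe matching is decidable. For every $k\geq5$, safe matching of $k$th order is
$(k-2)$-\EXP-complete.
\end{corollary}
\begin{proof}
The upper bound is a special case of Theorem~\ref{thm:upper}. All types in the proof
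of Theorem~\ref{thm:main} are tight: $V$ has a parameter $y_{j-1}$ of level $j-1$,
$F_e$ has a parameter $a$ of level $j$, and the other cases are immediate.
\end{proof}

Finally, we show that purity cannot be omitted from Theorem~\ref{thm:upper}. Finitary
PCF is the simply typed $\lambda$-calculus over a type $\mathsf{bool}$ with two truth
values, a divergent constant and a conditional. Closed terms $U,U':A$ are
observationally equivalent if $W\,U$ and $W\,U'$ have the same result, true, false or
divergence, for every closed $W:A\to\mathsf{bool}$. Loader proved that this relation
is undecidable \cite{LoaderPCF}.

\begin{theorem}[Function types]\label{thm:undec}
Matching with unknowns of arbitrary simple multi-level type is undecidable, even with
one base type, one constant, and only the levels $0$ and $1$.
\end{theorem}
\begin{proof}
Translate $A=A_1\to\cdots\to A_r\to\mathsf{bool}$ to
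$A^*=o[A_1^*,\ldots,A_r^*,o,o]^1$. The partial interpretation of
Section~\ref{sec:values} did not use purity. On these types it is the full type
hierarchy over $\{\bot,0,1\}$, a model of finitary PCF in which closed Boolean terms
denote their results.

Translate $\eta$-long terms as follows. False, true and divergence become $t_0$,
$t_1$ and $\bot$. An application $h\,\vec U$ becomes $h^*[\vec U^*,t_0,t_1]$, an
abstraction $\lambda\vec x.e$ becomes $\vec x\,t_0t_1.e^*$, and
``if $e$ then $e_1$ else $e_0$'' becomes $e^*[e_0^*/t_0,e_1^*/t_1]$. This preserves
typing and denotations, and so does normalizing the result. Conversely, every closed
canonical object of type $A^*$ has the denotation of a PCF term: read
$x[\vec N,M_0,M_1]$ as ``if $x\,\vec N$ then $M_1$ else $M_0$''. This reading is
possible because the arguments $\vec N$ have level $1$ and cannot use the
surrounding exits.

Hence $U$ and $U'$ are inequivalent if and only if, for one of the six pairs
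$b\neq b'$ in $\{t_0,t_1,\bot\}$, the equations
\[
 t_0t_1.X[U^*,t_0,t_1]\doteq t_0t_1.b,\qquad
 t_0t_1.X[U'^*,t_0,t_1]\doteq t_0t_1.b'
\]
have a common solution for $X:(A\to\mathsf{bool})^*$.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Higher-order matching}
For the ordinary simply typed calculus modulo $\beta\eta$, decidability was shown at
third order by Dowek \cite{Dowek3} and at fourth order by Padovani \cite{Padovani}.
Third-order matching is NP-complete, and at fourth order the published bounds are
NEXPTIME-hardness and membership in 2-NEXPTIME \cite{ComonJurski,Wierzbicki}. Without
a bound on the order the problem is not elementary \cite{Vorobyov}. Stirling
\cite{Stirling} presents a game-theoretic decidability argument for all orders, with
bounds that he describes as very coarse. Our results do not use that argument, and
they concern a different problem, since our solutions must respect levels. Modulo
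$\beta$ alone, matching is undecidable \cite{LoaderBeta,Dudenhefner}.

\paragraph{Finite models and restricted solutions}
The plan of deciding matching by computing the definable elements of a finite model
is due to Statman \cite{StatmanDowek}. It fails for the full calculus, where
definability is undecidable \cite{LoaderDef}. Our model of positions is close to
Salvati's characterization of a term by an intersection type \cite{Salvati}.
Matching is known to be decidable under several restrictions on solutions, among them
bounded duplication \cite{DW} and bounded arity \cite{SS}. The latter result is the
closest to the decidability part of Theorem~\ref{thm:upper}, and for pure signatures
decidability alone is a short step from these ideas. What we add is that the levels
supply a bound on variables over any signature, and that they allow a model small
enough to give the optimal running time.

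\paragraph{The safe $\lambda$-calculus}
Safety originates in the study of higher-order grammars \cite{Damm,KNU} and was made
into a $\lambda$-calculus by Blum and Ong \cite{BlumOng}. Nguy\~{\^e}n \cite{Nguyen}
showed that convertibility of safe terms is TOWER-complete when the order is
unbounded. We are not aware of an earlier classification of safe matching by order.

\paragraph{Lower-bound techniques}
Using some equations to constrain the shape of a solution and others to constrain its
behaviour is the method of Loader \cite{LoaderPCF,LoaderBeta}, and is also used by
Dudenhefner \cite{Dudenhefner}. Representing large counters by functions on smaller
counters is standard; see for example \cite{Jones}. Describing a word through two
independent positions resembles the encodings used for games with private
information \cite{PetersonReif}. Our contribution is the construction of
Lemmas~\ref{lem:messages} and~\ref{lem:loops}, in which the scoping rule turns an
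exhaustive loop at one level into an exhaustive loop at the next.

\section{Conclusion}

In the simply typed multi-level theory, matching for pure meta$^n$-variables is
decidable for every $n$. From level $4$ on, each further level costs exactly one
exponential. Rewrite rules whose variables have pure types can therefore be applied
effectively without any pattern restriction, even over signatures with binders. No
such procedure exists for all simple multi-level types.

We do not claim that our algorithm is optimal at levels up to $3$, where it gives
2-EXPTIME. Nor does it extend to the whole dependently typed theory, since
third-order matching with dependent types is already undecidable \cite{DowekDep}. It
would be useful to know which restricted forms of dependency preserve the bound on
variables in Lemma~\ref{lem:narrow}.

\begin{thebibliography}{99}\small

\bibitem{BlumOng} W.~Blum and C.-H.~L. Ong. The safe lambda calculus.
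\emph{Logical Methods in Computer Science} 5(1:3), 2009.

\bibitem{BP} M.~Boespflug and B.~Pientka. Multi-level contextual type theory.
\emph{LFMTP}, 2011. arXiv:1111.0087.

\bibitem{CKS} A.~K. Chandra, D.~C. Kozen and L.~J. Stockmeyer. Alternation.
\emph{Journal of the ACM} 28(1), 1981.

\bibitem{Chlebus} B.~S. Chlebus. Domino-tiling games.
\emph{Journal of Computer and System Sciences} 32(3), 1986.

\bibitem{ComonJurski} H.~Comon and Y.~Jurski. Higher-order matching and tree automata.
\emph{CSL 1997}, LNCS 1414, 1998.

\bibitem{Damm} W.~Damm. The IO- and OI-hierarchies.
\emph{Theoretical Computer Science} 20, 1982.

\bibitem{DW} D.~Dougherty and T.~Wierzbicki. A decidable variant of higher order
matching. \emph{RTA}, 2002.

\bibitem{DowekDep} G.~Dowek. L'ind\'ecidabilit\'e du filtrage du troisi\`eme ordre dans
les calculs avec types d\'ependants ou constructeurs de types.
\emph{Comptes Rendus de l'Acad\'emie des Sciences}, S\'erie I, 312, 1991.

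\bibitem{Dowek3} G.~Dowek. Third order matching is decidable.
\emph{Annals of Pure and Applied Logic} 69, 1994.

\bibitem{Dudenhefner} A.~Dudenhefner. Mechanized undecidability of higher-order
beta-matching (extended version). arXiv:2602.02091, 2026.

\bibitem{Huet} G.~Huet. \emph{R\'esolution d'\'equations dans des langages d'ordre
$1,2,\ldots,\omega$}. Th\`ese d'\'Etat, Universit\'e Paris VII, 1976.

\bibitem{Moebius} J.~Jang, S.~G\'elineau, S.~Monnier and B.~Pientka. M{\oe}bius:
metaprogramming using contextual types. \emph{Proceedings of the ACM on Programming
Languages} 6(POPL), 2022.

\bibitem{Jones} N.~D. Jones. The expressive power of higher-order types or, life
without CONS. \emph{Journal of Functional Programming} 11(1), 2001.

\bibitem{KNU} T.~Knapik, D.~Niwi\'nski and P.~Urzyczyn. Higher-order pushdown trees
are easy. \emph{FoSSaCS}, 2002.

\bibitem{LoaderPCF} R.~Loader. Finitary PCF is not decidable.
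\emph{Theoretical Computer Science} 266, 2001.

\bibitem{LoaderDef} R.~Loader. The undecidability of $\lambda$-definability. In
\emph{Logic, Meaning and Computation}, Kluwer, 2001.

\bibitem{LoaderBeta} R.~Loader. Higher order $\beta$ matching is undecidable.
\emph{Logic Journal of the IGPL} 11(1), 2003.

\bibitem{Miller} D.~Miller. A logic programming language with lambda-abstraction,
function variables, and simple unification. \emph{Journal of Logic and Computation}
1(4), 1991.

\bibitem{NPP} A.~Nanevski, F.~Pfenning and B.~Pientka. Contextual modal type theory.
\emph{ACM Transactions on Computational Logic} 9(3), 2008.

\bibitem{Nguyen} L.~T.~D. Nguy\~{\^e}n. Simply typed convertibility is TOWER-complete
even for safe lambda-terms. \emph{Logical Methods in Computer Science} 20(3), 2024.

\bibitem{Padovani} V.~Padovani. Decidability of fourth-order matching.
\emph{Mathematical Structures in Computer Science} 10(3), 2000.

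\bibitem{PetersonReif} G.~L. Peterson and J.~H. Reif. Multiple-person alternation.
\emph{FOCS}, 1979.

\bibitem{Salvati} S.~Salvati. Recognizability in the simply typed lambda-calculus.
\emph{WoLLIC}, 2009.

\bibitem{SS} M.~Schmidt-Schau\ss. Decidability of arity-bounded higher-order matching.
\emph{CADE}, 2003.

\bibitem{StatmanDowek} R.~Statman and G.~Dowek. On Statman's finite completeness
theorem. Technical report, Carnegie Mellon University, 1992. arXiv:2309.03602.

\bibitem{Stirling} C.~Stirling. Decidability of higher-order matching.
\emph{Logical Methods in Computer Science} 5(3:2), 2009.

\bibitem{Vorobyov} S.~Vorobyov. The ``hardest'' natural decidable theory.
\emph{LICS}, 1997.

\bibitem{Wierzbicki} T.~Wierzbicki. Complexity of the higher order matching.
\emph{CADE}, 1999.

\end{thebibliography}
\end{document}
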